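# Randomized Competitive Algorithms for Generalized Caching in Contiguous Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider generalized caching when every cached page must occupy consecutive memory cells. The cache has $M$ cells, pages have arbitrary fetching costs and integer sizes of at least $M/k$, and moving a page costs as much as fetching it. Our main result is a randomized online algorithm that uses no spare memory and is $O(\log^2k\cdot\log M)$-competitive against an oblivious adversary. The bound holds even if the offline algorithm may ignore contiguity. We also prove a lower bound of $\Omega(\min\{k,\log M\})$, which is tight up to a factor of $O(\log^2k)$.

The algorithm rests on an allocation theorem. Any sequence of insertions and deletions that is fixed in advance, and never has more than $k$ items or more than $M$ cells in use, can be served online at an expected cost of $O(\log k\cdot\log M)$ times the cost of the insertions. To our knowledge, polylogarithmic overhead for arbitrary sizes was previously known only for costs proportional to sizes, and with a larger exponent. Our main tool is the entropy of random subset sums. We do not bound the running time.

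## 1 Introduction

Caches often hold objects that differ both in size and in the cost of retrieving them. The *generalized caching* problem is the standard model of this situation. Each page $p$ has a size $w_p$ and a fetching cost $c_p>0$. Requests arrive online, a requested page must be brought into the cache, and the goal is to minimize the total fetching cost.

This model treats a set of pages as fitting whenever their sizes add up to at most the cache size. However, memory is an array, and an object usually occupies an interval of it. Evicting two small pages from distant locations does not make room for a large one. The algorithm must then evict more pages, or move pages to bring the holes together, and the model charges for neither. The issue does not arise when all pages have the same size. It is therefore natural to ask whether the polylogarithmic guarantees known for non-uniform sizes survive when pages have to be placed.

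We define the *contiguous caching* problem as follows. The cache is an initially empty array of $M$ cells. Page sizes are integers between $M/k$ and $M$, where $2\le k\le M$, so at most $k$ pages fit at once. A *layout* assigns disjoint intervals of the appropriate lengths to some of the pages. Upon a request, the algorithm must change to a layout that contains the requested page. It pays $c_p$ for every page $p$ of the new layout that was absent from the old one or had a different address. Thus, moving a page is the same as evicting it and fetching it again. We call the usual model, in which only the total size matters, the *fluid* model.

Costs are arbitrary unless stated otherwise. The *bit model* is the special case $c_p=w_p$, and the *fault model* is the special case $c_p=1$.

### 1.1 Previous Work

For uniform sizes and costs, the competitive ratio is $k$ for deterministic algorithms [17] and $\Theta(\log k)$ for randomized ones [10]. In the fluid model, deterministic $O(k)$-competitive algorithms were given by Cao and Irani [5] and by Young [18]. Irani [11] obtained a randomized ratio of $O(\log^2k)$ for the bit and fault models. Bansal, Buchbinder and Naor [2] improved this to $O(\log k)$, and gave an $O(\log^2k)$-competitive algorithm for arbitrary costs. Adamaszek et al. [1] then reached the optimal $O(\log k)$. In these works, and in the more general non-linear paging problem [6], feasibility depends only on the set of cached pages.

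Placement has been studied separately, with the insertions and deletions given as input. If items may not move, the memory must exceed the total item size by a logarithmic factor [16, 14]. In *memory reallocation*, items may move and an $\varepsilon$ fraction of the memory is always free. The *overhead* compares the cost of the moves with the cost of the updates.

For costs proportional to sizes, overhead $O(1/\varepsilon)$ is easy. History-independent allocators were studied by Naor and Teague [15] and by Kuszmaul [13], who achieved overhead $O(\log(1/\varepsilon))$ for very small items. Farach-Colton et al. [9] obtained $\tilde O(\varepsilon^{-1/2})$ for all sizes, a logarithmic bound for random sizes, and a lower bound of $\Omega(\log(1/\varepsilon))$. For costs that are a monotone subadditive function of the size, Bender et al. [3] obtained $O(\varepsilon^{-1}\log\varepsilon^{-1})$.

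The closest work to ours is that of Jin [12]. For costs proportional to sizes, he achieves an expected overhead per update of roughly $\log^4(1/\varepsilon)$. His allocator exchanges bundles of equal total size, found by a sunflower argument of Erdős and Sárközy [8]. With $\varepsilon$ of order $1/M$, it can be combined with [1] to give a polylogarithmic ratio for contiguous caching in the bit model. For arbitrary costs we know of no earlier $o(k)$ bound, even when $M=k$.

### 1.2 Results and techniques

Throughout, the adversary is oblivious and running time is unrestricted. Our main result is the following.

**Theorem 1.** *For arbitrary costs, there are randomized algorithms for contiguous caching with the following competitive ratios. Both hold against the optimal offline algorithm in the fluid model.*

- *$O(\log^2k\cdot\log M)$, for integer sizes in $[M/k,M]$, when both caches have $M$ cells.*
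- *$O(\log^2k\cdot\log(k/\varepsilon))$, for real sizes in $[1,k]$, when the offline cache has size $k$ and the online cache is an interval of length $k+\varepsilon$, where $0<\varepsilon\le1$.*

In particular, the ratio is $O(\log^3k)$ for integer sizes and a cache of $k$ cells. In the second statement, the spare memory is at most the size of one page.

We split the problem into two steps. A fluid algorithm decides which pages are in the cache, and an *allocator* decides where they are. The allocator receives an online sequence of *updates*, each inserting or deleting an item. Starting from an empty memory, it must maintain a layout of all present items, and it pays for changes of layout as above.

**Theorem 2.** *Let $2\le k\le M$. There is a randomized online allocator for $M$ cells with the following guarantee. Fix any sequence of updates, with positive integer sizes and arbitrary positive costs, in which there are always at most $k$ items, of total size at most $M$. Then the expected cost is $O(\log k\cdot\log M)$ times the total cost of the inserted items.*

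For costs proportional to sizes, this lowers the exponent of [12] from four to two in the setting with no spare memory. Our guarantee is amortized, which is what caching requires, whereas that of [12] holds for each update.

The dependence on $M$, which has no counterpart in the fluid model, cannot be avoided.

**Theorem 3.** *For all $2\le k\le M$, every randomized algorithm for contiguous caching has competitive ratio $\Omega(\min\{k,\log M\})$. This holds in the fault model, and against an offline algorithm that also stores pages contiguously. For real sizes in $[1,k]$ and no spare memory, the ratio is $\Omega(k)$.*

Keeping the items packed in decreasing order of cost gives overhead $O(k)$. Hence the optimal competitive ratio is $\min\{k,\log M\}$ up to a factor of $O(\log^2k)$.

**Moving a Hole.** A deleted item leaves a hole, which we must carry to the free part of the memory without shifting everything in between. As in [9, 12], we exchange sets of items of equal total size, and we rebuild regions of geometrically growing size at geometrically decreasing frequencies, in the spirit of [4].

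Our exchanges take place in *gates*. A gate is a random set of $O(\log M)$ items, split at random between two distant locations. If a gate often fails to let an item through, then adding that item raises the entropy of the gate's random subset sum by a constant. This entropy never exceeds $\log(M+1)$. All levels of the structure share this one budget, so a single small gate can serve items from all of them.

**Arbitrary Costs.** A cheap update cannot pay for moving expensive items, so we keep one structure per cost class and interleave their regions. Reserving equal room for all classes would lose another factor of $\log k$. Instead, we position each region according to the recent update rate of its class. An upcrossing argument shows that sudden changes in these rates contribute only an additive term.

## 2 Preliminaries

Logarithms are to base 2. Let $U=\lceil\log k\rceil$ and $b=\log(M+1)$, so that $U=O(b)$. For a set $X$ of items, $w(X)$ is its total size and $\mathbf 1_X$ is its indicator vector. Every insertion creates a new item, even if the same page was cached before.

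We first note that Theorem 2 implies our main result.

*Proof.* (Theorem 1) Adamaszek et al. [1] give a randomized $O(\log k)$-competitive algorithm for the fluid model with arbitrary costs, where $k$ bounds the ratio between the cache size and the smallest page size. Run it, and pass its evictions and then its fetches in each step to the allocator. Conditioned on the coins of the fluid algorithm, the update sequence is fixed. So Theorem 2 gives the first statement.

For the second statement, run the fluid algorithm on the true sizes, and give the allocator sizes rounded up to multiples of $\varepsilon/k$. At most $k$ pages are present, so the rounded sizes add up to at most $k+\varepsilon$. Now apply Theorem 2 with $M=\lfloor k(k+\varepsilon)/\varepsilon\rfloor$. □

**Cost Accounting.** The cost of an update is the cost of the item inserted or deleted. The total cost of the updates is at most twice that of the insertions, so we may charge to all updates. We call a layout *packed* if it occupies a prefix of the memory.

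**Observation 4.** *It suffices to prove Theorem 2 for costs in $\{1,2,4,\ldots,2^U\}$, using an allocator whose layout is always packed.*

*Proof.* Round the costs to powers of two, losing a factor of two. Divide the exponents into bands of $U+1$ consecutive integers, and run a separate allocator for each band. Place the layouts of the even bands one after another from the left end of the memory, in decreasing order of cost. Place those of the odd bands symmetrically from the right end. The two sides do not overlap, since the total size is at most $M$.

An update of cost $c$ additionally shifts the cheaper bands on its own side. These contain at most $k$ items, each of cost at most $c/k$. □

A packed layout is simply an ordering of the items. We describe the response to an update as a sequence of reorderings, but only the net change is carried out. In particular, no update costs more than $k\cdot2^U\le2k^2$.

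**Negative Association.** We use the following standard fact [7]. Suppose that each of several balls independently enters at most one bin, according to its own distribution. Let $E_1,\ldots,E_u$ be events that depend on the contents of pairwise disjoint sets of bins, and that remain true when balls are removed from those bins. Then

$$\Pr[E_1\cap\cdots\cap E_u]\le\prod_{v=1}^u\Pr[E_v].\tag{1}$$

### 2.1 Gates and the entropy of subset sums

**Definition 5 (Gate).** *A* gate *is a pair $(D,S)$ of disjoint sets of items, called its* deep half *and its* shallow half. *An item $x\notin D\cup S$* passes *the gate if $w_x+w(D')=w(S')$ for some $D'\subseteq D$ and $S'\subseteq S$.*

Suppose that $D\cup\{x\}$ fills one interval and $S$ fills another. If $x$ passes, we can *exchange* $D'\cup\{x\}$ with $S'$ and repack the two intervals. This brings $x$ into the second interval and moves nothing outside the two. Adding items to either half never prevents $x$ from passing.

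A *rate vector* $r$ assigns a number $r_y\in[0,1]$ to each present item $y$. Let $G(r)$ be a random set that contains each $y$ independently with probability $r_y$. Split $G(r)\setminus\{x\}$ into two halves by fair coins, and let $\mu(x,r)$ be the probability that $x$ does not pass the resulting gate. This probability is non-increasing in $r$ and does not depend on $r_x$.

**Definition 6 (Sufficient Set).** *Let $\rho\in(0,1]$. A nonempty set $K$ of items of rate zero is* $\rho$-sufficient *for $r$ if $\mu(x,r+\rho\mathbf 1_K)\le1/32$ for every $x\in K$.*

For a set $G$, let $h(G)$ be the Shannon entropy of $w(D)$, where $D$ is a uniformly random subset of $G$. Define $\Phi(r)=\mathbb E[h(G(r))]$.

**Lemma 7.** *The function $\Phi$ has the following properties.*

1. *$0\le\Phi(r)\le b$.*
2. *Raising one rate by $\eta$ raises $\Phi$ by an amount in $[0,\eta]$.*
3. *If a set $K$ of items of rate zero has no $\rho$-sufficient subset, then $\Phi(r+\rho\mathbf 1_K)\ge\Phi(r)+\rho|K|/64$.*

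*Proof.* The first property holds because every subset sum lies in $\{0,\ldots,M\}$.

Fix $G$ and $x\notin G$. Let $D$ be a uniformly random subset of $G$, let $\xi$ be an independent fair bit, and put $Z=w(D)+\xi w_x$. Then

$$h(G\cup\{x\})-h(G)=H(Z)-H(Z\mid\xi)=1-H(\xi\mid Z)\in[0,1].\tag{2}$$

The function $\Phi$ is affine in $r_x$, and its slope is the expectation of (2) over $G=G(r)\setminus\{x\}$. This gives the second property.

If $Z$ is not a subset sum of $G$, then $\xi=1$. Hence (2) is at least the probability of this event. Moreover, $w(D)+w_x$ is a subset sum of $G$ exactly when $x$ passes $(D,G\setminus D)$. It follows that the slope of $\Phi$ in $r_x$ is at least $\mu(x,r)/2$.

Now let $K\ne\emptyset$ be as in the third property. Since $K$ is not sufficient, some $x\in K$ has $\mu(x,r+\rho\mathbf 1_K)>1/32$. Thus

$$\Phi(r+\rho\mathbf 1_K)\ge\Phi(r+\rho\mathbf 1_{K\setminus\{x\}})+\rho/64,$$

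and the claim follows by induction on $|K|$. □

## 3 Maintaining a Single Cost Class

In this section we describe the structure that holds all items of one cost. It consists of *zones* $0,\ldots,U$, each occupying an interval. The order of the zones in memory is determined in Section 4. Let

$$m_i=2^{i+6},\qquad\rho_i=2^{-i-8}.$$

**Informal Algorithm Description.** Gates connect each zone $i\ge1$ to zone $i-1$. An item that is being deleted walks through its zone until it finds an unused gate that it passes, and then continues in the next zone. Once it reaches zone 0, which lies close to the free memory, we remove it and close the gap. Zone $i$ is rebuilt after at most $2^i$ updates, before many of its gates have been used. A rebuild leaves an item in a deep zone only if the item is likely to pass the gates on its way out.

**The Zones.** Zone $i$ consists of $m_i$ *slots*, numbered cyclically. They are stored in the order $0,m_i-1,1,m_i-2,\ldots$, so that cyclically consecutive slots are at most two positions apart. A slot of zone $i$ consists of the following blocks. Each block is contiguous and may be empty.

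- A *cargo* block.
- If $i\ge1$, the deep halves of two gates of *level $i$*, called the *local gate* and the *transit gate* of the slot.
- If $i<U$, the shallow halves of four gates of level $i+1$.

There are $2m_{i+1}=4m_i$ gates of level $i+1$. A four-to-one map $\pi_i$ assigns their shallow halves to the slots of zone $i$. Every gate is either *fresh* or *spent*. Every item has a *level* in $\{0,\ldots,U\}$, a *rate*, and a *home*, which is a gate or a cargo block.

**Formal Algorithm Description.** The structure is initialized by Rebuild$(U)$ on the empty set. Choices not declared to be random follow a fixed rule that depends only on the sets of items involved and their rates.

> **Rebuild$(d)$:**
>
> 1. Let $X$ be the set of items of level at most $d$, and set their rates to zero. For $j=d,d-1,\ldots,1$, repeat the following while $X$ has a $\rho_j$-sufficient subset for the current rates:
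>    - Remove an inclusion-minimal such subset $K$ from $X$, and give its items level $j$.
>    - If $|K|\ge2$, give them rate $\rho_j$. Otherwise leave the rate at zero.
>
>    The items remaining in $X$ get level 0.
> 2. Each item $y$ of level $j\le d$ independently draws a home. It picks each gate of level at most $j$ with probability $r_y$. With the remaining probability, it picks a uniformly random cargo block of zone $j$.
> 3. Each member of a gate of level at most $d$, whatever its own level, picks a half by a fair coin. These gates become fresh.
> 4. Draw $\pi_i$ uniformly and independently for each $i\le\min\{d,U-1\}$, and rewrite zones $0,\ldots,d$.
>
> **Insert$(x)$:** Give $x$ level 0 and rate 0. Add it to a uniformly random cargo block of zone 0, shifting everything to its right.
>
> **Delete$(x)$:** Detach $x$ from its home, keeping it in its current slot. While $x$ is in a zone $i\ge1$:
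>
> 1. Use the local gates if the deletion started in this zone, and the transit gates otherwise.
> 2. Move $x$ through the slots in cyclic order, starting with its current slot, until it reaches a fresh gate of that kind which it passes.
> 3. Perform the exchange, which takes $x$ to zone $i-1$, and mark the gate as spent. If all $m_i$ slots were tried without success, *give up* and leave the loop.
>
> Finally, remove $x$ and close the gap by shifting everything to its right.

Step 2 of Rebuild is well defined, since there are fewer than $4m_j=1/\rho_j$ gates of level at most $j$. An item of level $j$ always lies in one of the zones $0,\ldots,j$. Rebuild$(d)$ changes only zones $0,\ldots,d$, and it keeps the shallow halves of level $d+1$ intact.

An *$i$-epoch* is the period from one call of Rebuild$(d)$ with $d\ge i$ to the next such call, or to the end of the input. A schedule of rebuilds is *valid* if it is a deterministic function of the update sequence and every $i$-epoch contains at most $2^i$ updates of this class. For the rest of the section we fix an update sequence and a valid schedule. All levels and rates are then deterministic, and the homes of different items are independent.

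### 3.1 The slots are small

**Lemma 8.** *At any fixed moment between operations, with probability at least $1-k^{-4}$, every gate and every cargo block has $O(b)$ members.*

*Proof.* We first bound the expected number of members.

**Gates:** Let $r^j$ and $r^{\ge j}$ be the rate vector restricted to items of level $j$ and of level at least $j$, respectively. Consider a set $K$ with $|K|\ge2$ that is chosen for level $j$. By minimality, $K$ minus any one item has no sufficient subset. So by Lemma 7, assigning its rates raises $\Phi$ by at least $\rho_j(|K|-1)/64\ge\rho_j|K|/128$. Thus, at the start of a $j$-epoch,

$$\Phi(r^{\ge j})-\Phi(r^{\ge j+1})\ge\|r^j\|_1/128.$$

During the epoch, these vectors change only through at most $2^j$ deletions, each of an item of rate at most $\rho_j$. Hence $\Phi(r^{\ge j})$ drops by at most $2^j\rho_j=2^{-8}$, while $\Phi(r^{\ge j+1})$ and $\|r^j\|_1$ do not increase. Summing over $j=1,\ldots,U$ at the given moment, we get

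$$\|r\|_1/128\le b+2^{-8}U.$$

The expected number of members of a gate is at most $\|r\|_1=O(b)$.

**Cargo:** Let $i<U$. At the start of the current $(i+1)$-epoch, the set $X$ remaining after iteration $j=i+1$ had no $\rho_{i+1}$-sufficient subset. By Lemma 7, $|X|\le64b/\rho_{i+1}$. At most $2^{i+1}$ items have been inserted since. So there are $O(b2^i)$ items of level at most $i$. The same holds for $i=U$, as $k\le2^U$. Each cargo block of zone $i$ therefore has $O(b)$ members in expectation.

Each of these counts is a sum of independent indicators. By the Chernoff bound, it exceeds $Cb$ with probability at most $2^{-Cb}\le k^{-C}$, for any large enough constant $C$. The lemma follows by a union bound over the $O(k)$ gates and cargo blocks. □

An exchange does not change the set of members of a gate. So on the event of Lemma 8, every slot has $O(b)$ items throughout the next deletion. In particular, zone $i$ has $O(b2^i)$ items, and each visit to a slot, including a possible exchange, moves $O(b)$ items.

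### 3.2 The walks are short

**Lemma 9.** *Fix $i\ge1$ and an $i$-epoch. The expected total number of slot visits in zone $i$ during the epoch is $O(2^i)$. Each deletion gives up in zone $i$ with probability at most $2\cdot2^{-m_i}$.*

Write $m=m_i$. The *travelers* are the items of level at least $i$ that are deleted during the epoch. They form a deterministic set of at most $2^i=m/64$ items, and no other item walks in zone $i$.

We treat the local gates and the transit gates separately, so fix one of the two kinds. A traveler *starts* at a slot if it uses this kind in zone $i$ and its walk begins at that slot. A slot is *bad* for a traveler $x$ if $x$ does not pass the slot's gate, taken as it was at the beginning of the epoch but with all travelers removed. A fresh gate still has all its other members in their original halves. Hence, whenever $x$ fails to pass a fresh gate, the slot is bad for $x$.

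We will need the following estimate.

**Claim 10.** *Let $x_1,\ldots,x_a$ be distinct travelers and let $s_1,\ldots,s_a$ be any slots. Let $g_1,\ldots,g_u$ be distinct slots and let $y_1,\ldots,y_u$ be any travelers. The probability that every $x_t$ starts at $s_t$ and every $g_v$ is bad for $y_v$ is at most $(2/m)^a\,16^{-u}$.*

*Proof.* Consider a traveler $y$ of level $j\ge i$. At the start of the $j$-epoch that contains our epoch, step 1 of Rebuild ensured that $\mu(y,r^{\ge j})\le1/32$. A given gate of level $i$ contains each item of level at least $j$ independently, with probability equal to its rate, in a uniformly random half. The items of these levels that are deleted during the $j$-epoch have total rate at most $2^j\rho_j=2^{-8}$. So a given slot is bad for $y$ with probability at most $1/32+2^{-8}<1/16$.

Now apply (1), with the non-travelers as balls and the gate halves as bins. This bounds the probability of the $u$ badness events by $16^{-u}$. It remains to account for the starting slots.

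**Local gates:** If $x$ starts at $s$, then its home is the cargo block of $s$, one of the two gates of $s$, or a gate in $\pi_i^{-1}(s)$. Given $\pi_i$, these sets of homes are disjoint and equally likely as $s$ varies. So each has probability at most $1/m$. The homes of the travelers are independent of each other and of $\pi_i$. They are also independent of the badness events, which involve only non-travelers. This gives a factor of $m^{-a}$.

**Transit gates:** These are used only if $i<U$. Condition on all random choices other than the map $\pi_i$ of this epoch. This determines the badness events. It also determines all walks and exchanges in zones above $i$, since these do not depend on $\pi_i$. The travelers that enter zone $i$ do so through distinct gates, because a gate of level $i+1$ is used at most once per $(i+1)$-epoch. A random four-to-one map sends $a$ given gates to given slots with probability at most $(4/(4m-a))^a\le(2/m)^a$. □

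We now prove Lemma 9, by an argument like the usual one for linear probing.

*Proof.* (Lemma 9) At most $m/64$ gates of level $i$ are spent during the epoch. So if a traveler gives up, at least $m/2$ slots are bad for it. By Claim 10 with $a=0$, this has probability at most $2^m16^{-m/2}=2^{-m}$ for each kind of gate.

Each walk covers an arc of the cycle of slots. Join two walks of the fixed kind if they share a slot, and call the connected components *clusters*. A cluster of $a$ walks covers an arc $J$, possibly the whole cycle. It accounts for at most $a\ell$ visits, where $\ell=|J|$.

At least $\ell-a$ gates in $J$ are never spent. The slot of each such gate is bad for every traveler that visits it. Mark an inclusion-minimal family of the cluster's walks that covers $J$. No marked walk is contained in another. Hence each slot of $J$ is visited by the marked walk whose start is closest before it, or at it, in cyclic order.

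Such a cluster therefore yields a witness consisting of:

- $a$ travelers and their starting slots in $J$;
- the subset of these travelers that is marked;
- a set of at least $\ell-a$ slots of $J$, each of which is bad for a traveler determined by the preceding data.

By Claim 10, the probability that a given arc $J$ is the union of a cluster of $a$ walks is at most

$$\frac{(m/64)^a}{a!}\cdot\ell^a\cdot2^a\cdot2^\ell\cdot\Big(\frac2m\Big)^a16^{a-\ell}=8^{-\ell}\,\frac{\ell^a}{a!}.$$

There are at most $m$ arcs of each length. So the expected number of visits is at most

$$m\sum_{\ell\ge1}\sum_{a\ge1}a\ell\cdot8^{-\ell}\frac{\ell^a}{a!}=m\sum_{\ell\ge1}\ell^2(e/8)^\ell=O(m).\qquad\square$$

## 4 Interleaving the Cost Classes

In this section we prove Theorem 2. By Observation 4, there are $s=U+1$ cost classes $c\in\{1,2,4,\ldots,2^U\}$. Each has its own copy of the structure of Section 3. We write $(c,i)$ for zone $i$ of class $c$, and define its *weight* to be $c2^i$. On the event of Lemma 8, moving a zone costs $O(b)$ times its weight.

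**High level idea and basic definitions.** Rebuilding a zone can change its length, which shifts everything to its right. So a zone that will soon be rebuilt should lie near the right end. We predict the time until the next rebuild from the recent past, measuring time by cost.

Let $t_u$ be the total cost of the first $u$ updates, and let $T$ be the total cost of all updates. Let $J=\lceil\log(s4^U)\rceil=O(U)$.

**Definition 11 (Age and Tier).** *The* span *of zone $(c,i)$ is the total cost of all updates from the $2^i$-th most recent update of class $c$ onwards, including that update. It is infinite if the class has had fewer than $2^i$ updates. The* age *of the zone is the minimum of its span and $s\cdot c2^i$. Its* tier *is $\lceil\log(\mathrm{age})\rceil$, evaluated when the zone was last rebuilt.*

The tier $\tau$ of zone $(c,i)$ satisfies $0\le\tau\le J$ and

$$c2^i\le2^\tau<2s\cdot c2^i.\tag{3}$$

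We keep the zones packed in non-increasing order of tier from left to right.

> **Allocator:** At the $u$-th update, of class $c$:
>
> 1. Perform Insert or Delete in the structure of class $c$.
> 2. Let $j_0$ be the largest $j\le J$ such that $(t_{u-1},t_u]$ contains a multiple of $2^{j-6}$.
> 3. Call a zone $(c,i)$ *due* if class $c$ has had $2^i$ updates since the zone was last rebuilt. Let $j(u)$ be the maximum of $j_0$ and the tiers of the due zones.
> 4. Rebuild all zones of tier at most $j(u)$, in all classes. Recompute their tiers and sort them.

**Lemma 12.** *The allocator keeps the zones sorted by tier, and it gives every class a valid schedule of rebuilds. Before each update, the zones of tier at most $j$ have total weight at most $2^{j+3}$, for every $j$.*

*Proof.***Ages and tiers:** Consider update $u$ and a zone of tier $\tau$ that was last rebuilt after update $v<u$, where $v=0$ for the initialization. The interval $(t_v,t_{u-1}]$ contains no multiple of $2^{\tau-6}$, so $t_{u-1}-t_v<2^{\tau-6}$. An update raises an age by at most its own cost. Hence the age of the zone before update $u$ is at most

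$$2^\tau+2^{\tau-6}.\tag{4}$$

**Order:** We show by induction that the zones are sorted, and that within each class the tier of $(c,i)$ is non-decreasing in $i$. The latter ensures that the zones of a class selected in step 4, if there are any, are $0,\ldots,d$ for some $d$. Thus step 4 is a call of Rebuild$(d)$.

Within a class, ages are non-decreasing in $i$, so the recomputed tiers are ordered correctly among themselves. If $j(u)=J$, all zones are rebuilt and we are done. Otherwise $j_0<J$, so the update costs less than $2^{j_0-5}\le2^{j(u)-5}$. By (4), each rebuilt zone then gets tier at most $j(u)+1$. This is at most the tier of any other zone, and both properties are preserved.

The schedule is deterministic and every due zone is rebuilt, so the schedule is valid.

**Weight:** We claim that the zones of age at most $A$ have total weight at most $4A$. Those with $s\cdot c2^i\le A$ contribute at most $2A/s$ per class, and so at most $2A$ in total.

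The others have span at most $A$. In each class that has such a zone, let $i_c$ be the largest index of one. The last $2^{i_c}$ updates of class $c$ lie in the longest suffix of the updates so far whose total cost is at most $A$. Hence $\sum_cc2^{i_c}\le A$, and these zones also contribute at most $2A$.

By (4), a zone of tier at most $j$ has age at most $2^{j+1}$, which gives the stated bound. □

The main point is that the predictions are good enough on average.

**Lemma 13.** $\sum_u2^{j(u)}=O(U\cdot T)$.

We first show how this completes the analysis.

*Proof.* (Theorem 2) Call an update *typical* if the event of Lemma 8 holds in all classes, both before step 1 and before step 4. An update fails to be typical with probability at most $2sk^{-4}$, and it never costs more than $2k^2$. So such updates contribute $O(T)$ in expectation. A typical update has three kinds of cost.

**Rebuilds:** The rebuilt zones form a suffix of the layout, so nothing else moves. By Lemmas 12 and 13, their total weight over all updates is $O(UT)$. The cost is $O(bUT)$.

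**Walks:** By Lemma 9, the walks and exchanges in zone $(c,i)$ during one epoch have expected cost $O(b\cdot c2^i)$. There are no walks in the first epoch. We charge every later epoch to the rebuild of the zone that began it. The total is again $O(bUT)$.

**Shifts:** By Lemma 12 and (3), opening or closing a gap in zone $(c,i)$ costs $O(bs\cdot c2^i)$. This happens in zone $(c,0)$ unless a deletion gives up. By Lemma 9, the expected cost for one update is

$$O(bsc)\Big(1+\sum_{i\ge1}2^{i+1}2^{-m_i}\Big)=O(bUc).$$

The expected total cost is thus $O(bUT)=O(\log k\cdot\log M)\cdot T$. □

It remains to prove Lemma 13. The argument is a version of the proof of Doob's upcrossing inequality, with averages over sliding windows in place of a martingale.

*Proof.* (Lemma 13) For each $j\le J$, at most $T/2^{j-6}$ updates have $j_0=j$. So the updates with $j(u)=j_0$ contribute $O(JT)$.

For every other update, $j(u)$ is the tier $\tau$ of some due zone $(c,i)$. Choose one such zone and call the update a *burst* of that zone. By (3), $\gamma=2^\tau/(c2^i)$ is a power of two in $[1,2s)$, which we call the *type* of the burst.

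Fix a class $c$ with $N$ updates. It suffices to show that its bursts contribute $O(scN)$. For $i\le1$ this is immediate from (3). For $i\ge2$, fix a type $\gamma$, and let $n_i$ be the number of bursts of zone $(c,i)$ of this type. We will show that

$$\sum_{i\ge2}n_i2^i\le256N.\tag{5}$$

Each such burst contributes $\gamma c2^i$, and the possible values of $\gamma$ add up to less than $4s$. So (5) implies the lemma.

**Gaps:** Let $e_1<\cdots<e_N$ be the values of $t_u$ at the updates of class $c$. Put $g_n=(e_n-e_{n-1})/c$ for $2\le n\le N$, and $g_n=\infty$ for all other integers $n$.

Consider a burst at update $u$, and write $2^i=4\ell$. Suppose that the zone was last rebuilt after update $v$, when the class had had $q$ updates. Then $e_{q+4\ell}=t_u$. Since $\tau>j_0$, the interval $(t_v,t_u]$ contains no multiple of $2^{\tau-6}$. Hence

$$\sum_{n=q+2}^{q+4\ell}g_n<\frac{2^{\tau-6}}c=\frac{\gamma\ell}{16}.\tag{6}$$

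On the other hand, the span of the zone after update $v$ exceeded $2^{\tau-1}$. Hence

$$\sum_{n=q-4\ell+1}^{q+4\ell}g_n>\frac{2^{\tau-1}}c=2\gamma\ell.\tag{7}$$

If $q\le4\ell$, the left hand side of (7) is infinite.

**A convex potential:** A *window* is a finite interval $W$ of integers. Define

$$\varphi(W)=\max\Big\{0,\;1-\frac8{\gamma|W|}\sum_{n\in W}g_n\Big\},\qquad\Psi(\ell)=\sum_{|W|=\ell}\varphi(W).$$

Only windows inside $\{2,\ldots,N\}$ contribute, so $0\le\Psi(\ell)\le N$. Cut a window $W$ of length $16\ell$ into consecutive parts $W_1,\ldots,W_{16}$ of length $\ell$, and let

$$\Delta(W)=\frac1{16}\sum_{t=1}^{16}\varphi(W_t)-\varphi(W).$$

By convexity, $\Delta(W)\ge0$. Every window of length $\ell$ is a part of exactly 16 windows of length $16\ell$. Therefore

$$\sum_{|W|=16\ell}\Delta(W)=\Psi(\ell)-\Psi(16\ell).$$

**Counting bursts:** For a given burst, more than $8\ell$ windows $W$ of length $16\ell$ contain the index range of (7). Each of them has $\varphi(W)=0$ by (7). Each also has a part $W_t$ inside the index range of (6), and then $\varphi(W_t)\ge1/2$. So $\Delta(W)\ge1/32$.

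The ranges $\{q+1,\ldots,q+4\ell\}$ of different bursts of the zone are disjoint. Hence each window is counted for at most four bursts, and

$$n_i\cdot\frac{8\ell}{32}\le4\big(\Psi(\ell)-\Psi(16\ell)\big).$$

That is, $n_i2^i\le64(\Psi(\ell)-\Psi(16\ell))$. Summed over $\ell=1,2,4,\ldots$, the right hand side telescopes to at most $64(\Psi(1)+\Psi(2)+\Psi(4)+\Psi(8))\le256N$. This proves (5). □

## 5 The Lower Bound

Gates rely on coincidences among subset sums. For the lower bound we choose sizes that have none.

*Proof.* (Theorem 3) Let $n+1=\lfloor\min\{k,\log M\}/4\rfloor$. We may assume that $n\ge4$, since otherwise the claim is trivial.

**The pages:** Let $\lambda=\max\{\lceil M/k\rceil,2^{n+1}\}$. Put $a_i=\lambda+2^i$ for $1\le i\le n$, and $a_0=M-\sum_{i\ge1}a_i$. By the choice of $n$,

$$\sum_{i\ge1}a_i<(n+1)\lambda\le M/2.$$

All subset sums of $a_0,\ldots,a_n$ are distinct. Indeed, a sum reveals whether it includes $a_0$, and after subtracting $a_0$ if necessary, its remainder modulo $\lambda$ reveals the other terms.

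There are $n$ *small* pages, of sizes $a_1,\ldots,a_n$. For each $Q\subseteq\{1,\ldots,n\}$ there is also a *large* page $P_Q$, of size $a_0+\sum_{i\in Q}a_i$. All costs are 1. The page $P_Q$ and the small pages outside $Q$ fill the cache exactly.

**The requests:** The input consists of many independent phases. In a phase, we choose a uniformly random order of the small pages, and let $Q_t$ be the first $t$ of them. Step $t=0,\ldots,n$ consists of $n$ rounds. Each round requests $P_{Q_t}$ and all small pages outside $Q_t$.

The offline algorithm places $P_\emptyset$ at the left end, followed by the small pages in the chosen order. Each later step then needs one fetch, so it pays at most $2n+1$ per phase.

**The online cost:** Fix a deterministic online algorithm. In every step, it either pays at least $n$ or serves some round for free. In the latter case, it holds exactly the pages of that step at the start of the round.

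Suppose that it has such layouts in steps $t-1$ and $t$, and let $x$ be the page in $Q_t\setminus Q_{t-1}$. Consider a small page $y$ that lies between $x$ and the large page in the first layout. There, the number of cells to the left of $y$ is a subset sum that includes exactly one of $a_0$ and $a_x$. In the second layout, it is a subset sum that includes both or neither. So $y$ has changed its address, at a cost of 1.

Given the history through step $t-1$, the page $x$ is uniform among the $q=n-t+1$ remaining small pages. If $\alpha$ of these lie to the left of the large page, the expected number of pages between $x$ and the large page is

$$\frac{\alpha(\alpha-1)+(q-\alpha)(q-\alpha-1)}{2q}\ge\frac{q-2}4.$$

The number of such pages is always less than $n$. So, whether or not there are free rounds, steps $t-1$ and $t$ together cost at least $(q-2)/4$ in expectation. Summing over $t$ counts each step at most twice, and gives an expected cost of at least $n(n-3)/16$ per phase. By Yao's principle, the competitive ratio is $\Omega(n)$.

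The argument did not require addresses to be integers. Taking $M=2^k$ and multiplying all sizes by $k/M$ gives the statement for real sizes. □

## 6 Concluding Remarks

Theorem 2 applies to any fluid caching algorithm whose decisions do not depend on the layout. For integer sizes and an oblivious adversary, any bound on its fetching cost therefore carries over to contiguous memory, at a loss of $O(\log k\cdot\log M)$.

Our bounds are not tight. For $M=k^{O(1)}$, the competitive ratio lies between $\Omega(\log k)$ and $O(\log^3k)$, and we do not know whether contiguity increases it by more than a constant factor. We also leave open whether the overhead of Theorem 2 can be achieved deterministically, or with small running time per update.

## References

[1] A. Adamaszek, A. Czumaj, M. Englert, and H. Räcke. An $O(\log k)$-competitive algorithm for generalized caching. In *SODA*, pages 1681–1689, 2012.

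[2] N. Bansal, N. Buchbinder, and J. Naor. Randomized competitive algorithms for generalized caching. *SIAM J. Comput.*, 41(2):391–414, 2012.

[3] M. A. Bender, M. Farach-Colton, S. P. Fekete, J. T. Fineman, and S. Gilbert. Cost-oblivious storage reallocation. *ACM Trans. Algorithms*, 13(3), 2017.

[4] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1(4):301–358, 1980.

[5] P. Cao and S. Irani. Cost-aware WWW proxy caching algorithms. In *USENIX Symposium on Internet Technologies and Systems*, pages 193–206, 1997.

[6] I. Doron-Arad and J. Naor. Non-linear paging. arXiv:2404.13334, 2024.

[7] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2):99–124, 1998.

[8] P. Erdős and A. Sárközy. Arithmetic progressions in subset sums. *Discrete Math.*, 102(3):249–264, 1992.

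[9] M. Farach-Colton, W. Kuszmaul, N. Sheffield, and A. Westover. A nearly quadratic improvement for memory reallocation. In *SPAA*, 2024.

[10] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, and N. Young. Competitive paging algorithms. *J. Algorithms*, 12(4):685–699, 1991.

[11] S. Irani. Page replacement with multi-size pages and applications to web caching. In *STOC*, pages 701–710, 1997.

[12] C. Jin. Memory reallocation with polylogarithmic overhead. arXiv preprint, 2026.

[13] W. Kuszmaul. Strongly history-independent storage allocation: New upper and lower bounds. In *FOCS*, 2023.

[14] M. Luby, J. Naor, and A. Orda. Tight bounds for dynamic storage allocation. *SIAM J. Discrete Math.*, 9(1):155–166, 1996.

[15] M. Naor and V. Teague. Anti-persistence: History independent data structures. In *STOC*, 2001.

[16] J. M. Robson. Bounds for some functions concerning dynamic storage allocation. *J. ACM*, 21(3):491–499, 1974.

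[17] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.

[18] N. E. Young. On-line file caching. In *SODA*, pages 82–86, 1998.
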